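# Max-flow min-cut theorems for flows with unit path capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** A one-flow is an $s$-$t$-flow that sends at most one unit along each simple path. The integer dual of the maximum one-flow problem asks for a cheapest *one-cut*. Here every $s$-$t$-path must be destroyed, either by deleting one of its arcs at a cost equal to the capacity or by deleting the path itself at cost 1. We ask how much of the max-flow min-cut theorem survives in this setting. All capacities are assumed to be at least 1.

Let $F$ and $\nu$ be the maximum values of a fractional and of an integral one-flow, and let $\tau$ be the minimum cost of a one-cut. For acyclic and for undirected networks we prove $\tau=O(F\log 2F)$, which is best possible. A one-cut of this expected cost can be found in expected time polynomial in the input size and $F$. In arbitrary digraphs the bound fails, since $\tau$ can be $\Omega(F^{3/2}/\sqrt{\log F})$. Nevertheless, every digraph satisfies $\tau=O(\nu^2\log^2 2\nu)$, and the exponent of $\nu$ cannot be lowered.

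**Keywords** Network flows · Flow-cut gap · Approximation algorithms · Packing and covering paths

## 1 Introduction

**Problem definition and notation** By the theorem of Ford and Fulkerson (1956), a small maximum flow is always explained by an equally small cut. Martens and Skutella (2009) introduced flows in which no path may carry more than one unit. Such a flow can be small for two reasons: the capacities may be low, or the network may contain few paths. We study whether a combination of these two reasons always gives an approximate explanation.

A *network* is a directed or undirected graph $D=(V,A)$ with $m$ arcs, distinct nodes $s,t$, and capacities $u:A\to[1,\infty]$. Parallel arcs are allowed, but loops are not. Paths are always simple, and the set $\mathcal P$ of $s$-$t$-paths is assumed to be nonempty. The maximum one-flow value is

$$F=\max\Big\{\sum_{P\in\mathcal P}x_P \;:\; \sum_{P\ni a}x_P\le u(a)\ \ \forall a\in A,\quad 0\le x_P\le 1\ \ \forall P\in\mathcal P\Big\}.$$

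We write $\nu$ for the maximum over integral $x$. Thus $\nu$ is the largest number of pairwise distinct $s$-$t$-paths that obey the capacities. LP duality gives

$$F=\min_{y\ge0}\Big(\sum_{a\in A}u(a)y_a+\sum_{P\in\mathcal P}\max\{0,1-y(P)\}\Big),\tag{1}$$

where $y(P)=\sum_{a\in P}y_a$ and $\infty\cdot0=0$. For integral $y$ we obtain the following problem.

**Minimum One-Cut Problem (min-1CP)**
GIVEN: A network.
TASK: Find $C\subseteq A$ minimizing $u(C)+|\{P\in\mathcal P: P\cap C=\emptyset\}|$.

We call $C$ a *one-cut* and the objective value its *cost*. The minimum cost is denoted by $\tau$, so $1\le\nu\le F\le\tau$. Infinite capacities are only a convenience, because replacing them by any number that is at least $\tau$ changes none of the three values. Logarithms are binary.

**Related results from the literature** Martens and Skutella (2009) formulate the integer dual and observe that the dual LP need not have an integral optimum. Their algorithms concern the flow side; see also Martens (2007). We know of no earlier work that bounds $\tau$ in terms of $F$ or $\nu$, or that studies the approximability of the min-1CP. General set cover rounding gives $\tau=O(F\log 2|\mathcal P|)$, but $|\mathcal P|$ is not bounded by any function of $F$.

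The corresponding question for multicommodity flows is classical. For $K$ commodities in an undirected graph, the ratio of minimum multicut to maximum flow is $O(\log K)$ (Garg et al. 1996). For digraphs with capacities at least 1, Cheriyan et al. (2005) and Gupta (2003) bound the multicut by the cube and by the square of the flow value, respectively. On $n$-node digraphs the ratio can be $\tilde\Omega(n^{1/7})$ (Chuzhoy and Khanna 2009) and is at most $n^{1/3+o(1)}$ (Bodwin and Samborska 2026). These results do not apply to one-cuts, which may leave the terminals connected.

Two other cut problems allow some paths to survive. A $k$-route cut limits the number of *disjoint* paths (Chuzhoy et al. 2011; Guruganesh et al. 2014), whereas a one-cut pays for all distinct paths. Miller et al. (2022) cut the paths that compete with one prescribed path.

Our rounding needs to bound the number of long paths by a power of the number of short ones. Bentert et al. (2024) use such a bound for paths with arbitrary ends, and Streit (2026) counts near-minimum circuits in terms of the size of the instance. We may only use the number of short *simple $s$-$t$-paths*, which can be far smaller than either quantity. Further borrowed ideas are credited where they are used.

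**Contribution of this paper** For acyclic and for undirected networks we determine the worst case of $\tau$ as a function of $F$ up to a constant factor. Section 2 shows that $\tau=\Omega(F\log F)$ occurs already on chains of parallel arcs. Section 4 proves the matching upper bound and gives a randomized $O(\log 2F)$-approximation algorithm whose expected running time is polynomial in the input size and $F$.

Arbitrary digraphs behave differently. In Sect. 3 we show that a single source-sink pair can simulate many commodities, each with its own private arcs. This yields networks with $\tau=\Omega(F^{3/2}/\sqrt{\log F})$ and networks with $\tau=\Omega(\nu^2/\log\nu)$, as well as hardness of approximation. In Sect. 5 we prove a Menger-type theorem: every digraph has a one-cut of cost $O(\nu^2\log^2 2\nu)$.

| Networks | Upper bound on $\tau$ | Lower bound in the worst case |
|---|---|---|
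| acyclic or undirected | $O(F\log 2F)$ | $\Omega(F\log F)$ |
| directed, in terms of $\nu$ | $O(\nu^2\log^2 2\nu)$ | $\Omega(\nu^2/\log\nu)$ |
| directed, in terms of $F$ | $O(F^2\log^2 2F)$ | $\Omega(F^{3/2}/\sqrt{\log F})$ |

All upper bounds are independent of the size of the network. We do not determine the exponent in the last row.

## 2 Chains of parallel arcs

A *chain* is a series composition of pairs of parallel arcs. In each pair the lower arc has infinite capacity. The $s$-$t$-paths correspond to the subsets of upper arcs, whether or not the chain is directed.

**Proposition 2.1** *There are directed and undirected chains with arbitrarily large $F$ and $\tau\ge\frac1{25}F\log F$.*

*Proof* For an integer $d\ge1$, take $10d$ pairs and give each upper arc capacity $c=2^{5d}$. Any $c$ distinct paths form a one-flow, so $F\ge c$. Setting $y_a=1/d$ on the upper arcs in (1) gives

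$$F\le10c+\sum_{i<d}\binom{10d}{i}\le10c+(10e)^d\le11c.$$

Deleting $j$ upper arcs gives a one-cut of cost $cj+2^{10d-j}$. If $j\ge4d$, this is at least $4dc$. Otherwise it is at least $2^{d+1}c\ge4dc$. Hence $\tau\ge4dF/11$, and the claim follows from $\log F\le9d$. □

## 3 Lower bounds and hardness results

In a digraph with cycles, the beginning of a simple path can block nodes that its remainder would need. We use this effect to simulate several commodities.

A *system* is a capacitated digraph with commodities $(s_i,t_i,X_i)$, where $s_i\ne t_i$ and the $X_i$ are pairwise disjoint sets of *private* arcs of infinite capacity. A path is *admissible* for commodity $i$ if it leads from $s_i$ to $t_i$ and avoids $X_j$ for all $j\ne i$. We define $\nu$, $F$ and $\tau$ for a system by using the admissible paths of all commodities in place of $\mathcal P$. A system with one commodity is just a network.

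The *footprint* of a path is its set of arcs of finite capacity. The three values depend only on the capacities and on the multiset of footprints of admissible paths. Each empty footprint contributes exactly 1 to each of them.

The next construction is inspired by the switches of Fortune et al. (1980). The additional requirement here is that it creates only linearly many unwanted paths.

**Lemma 3.1** *Two commodities $(s_0,t_0,X_0)$ and $(s_1,t_1,X_1)$ can be replaced by one commodity $(s,t,X)$ with $|X|=|X_0|+|X_1|+2$, using $O(|X|)$ new nodes and arcs. The multiset of footprints gains between $2$ and $5|X|$ empty sets and is otherwise unchanged.*

*Proof* Let $X_0\cup X_1=\{e_1,\dots,e_h\}$. All new arcs have infinite capacity. Add nodes $s$, $t$ and $w_r^\sigma$ for $r=0,\dots,h$ and $\sigma\in\{0,1\}$. For both values of $\sigma$, add the arcs

$$s\to w_0^\sigma\to t,\qquad w_h^\sigma\to s_\sigma,\qquad t_\sigma\to w_h^{1-\sigma}.$$

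For each $r\ge1$ we build a *block*. Suppose that $e_r=(v,v')\in X_\sigma$, and write

$$p=w_{r-1}^\sigma,\quad q=w_{r-1}^{1-\sigma},\quad p'=w_r^\sigma,\quad q'=w_r^{1-\sigma}.$$

The block has six further nodes $\bar p,\bar q,\alpha,\beta,\gamma,\delta$ and the arcs of the following four paths.

| | forward piece | backward piece |
|---|---|---|
| open | $p\to\gamma\to\bar p\to p'$ | $q'\to\delta\to\bar q\to q$ |
| closed | $q\to\alpha\to\gamma\to\bar q\to q'$ | $p'\to\delta\to\beta\to\bar p\to p$ |

Finally, replace $e_r$ by the path $v\to\alpha\to\beta\to v'$.

Let $X$ consist of the $h$ arcs $v\to\alpha$ and the two arcs $t_\sigma\to w_h^{1-\sigma}$. These are the only arcs from old nodes to new nodes. Hence the admissible paths of all other commodities are unchanged.

For each $\sigma$ we define node-disjoint paths $A_r^\sigma$ from $s$ to $w_r^\sigma$ and $B_r^\sigma$ from $w_r^{1-\sigma}$ to $t$. For $r=0$ they are single arcs. In block $r$ they are extended by the open pieces if $e_r\in X_\sigma$, and by the closed pieces otherwise.

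**Claim** Apart from $2+5h$ paths that use only new nodes, every $s$-$t$-path $P$ begins with $A_h^\sigma$ and ends with $B_h^\sigma$ for some $\sigma$.

Unless $P$ is one of the two paths $s\,w_0^\sigma\,t$, it begins with $A_0^\sigma$ and ends with $B_0^\sigma$ for some $\sigma$. Suppose that $P$ consists of $A_{r-1}^\sigma$, a middle part $M$, and $B_{r-1}^\sigma$. The neighbors of $w_{r-1}^0$ and $w_{r-1}^1$ outside block $r$ are the nodes $\delta,\bar p,\bar q$ of the preceding block, or $s$ and $t$ if $r=1$. All of them lie on the two outer parts of $P$. So the first and the last arc of $M$ belong to block $r$.

1. Let $M$ lead from $p$ to $q$. It starts with $p\,\gamma$ and ends with $\bar q\,q$. If $\gamma$ is followed by $\bar q$, then $M=p\,\gamma\,\bar q\,q$. Otherwise $\gamma$ is followed by $\bar p$ and $p'$, and $\bar q$ is preceded by $\delta$. Now either $M=p\,\gamma\,\bar p\,p'\,\delta\,\bar q\,q$, or $\delta$ is preceded by $q'$. In the latter case $M$ begins and ends with the open pieces.

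2. Let $M$ lead from $q$ to $p$. It starts with $q\,\alpha$ and ends with $\bar p\,p$. If $\bar p$ is preceded by $\gamma$, then $M=q\,\alpha\,\gamma\,\bar p\,p$. Otherwise $\bar p$ is preceded by $\beta$, and either $M=q\,\alpha\,\beta\,\bar p\,p$ or $\beta$ is preceded by $\delta$. In the latter case $\alpha$ must be followed by $\gamma,\bar q,q'$. Now either $M=q\,\alpha\,\gamma\,\bar q\,q'\,\delta\,\beta\,\bar p\,p$, or $\delta$ is preceded by $p'$. In the latter case $M$ begins and ends with the closed pieces.

Thus each block contributes five exceptional paths, and the claim follows by induction.

By the same observation on neighbors, a path as in the claim continues from $A_h^\sigma$ to $s_\sigma$ and enters $B_h^\sigma$ from $t_\sigma$. The only new nodes outside $A_h^\sigma\cup B_h^\sigma$ are the nodes $\alpha,\beta$ of the blocks with $e_r\in X_\sigma$. Their neighbors $q,\gamma,\delta,\bar p$ are already used, so they can be traversed only as $v\,\alpha\,\beta\,v'$. The part from $s_\sigma$ to $t_\sigma$ therefore corresponds to a path in the old digraph that avoids $X_{1-\sigma}$. Conversely, every such path extends uniquely to an $s$-$t$-path of this form.

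This bijection preserves footprints and the use of the other private arcs. The exceptional paths are admissible and have empty footprints. □

**Corollary 3.2** *A system with $K\ge2$ commodities and $h$ private arcs can be turned, in polynomial time, into a network whose values $\nu$, $F$ and $\tau$ are all larger by the same number $\Delta$. Here $K\le\Delta=O((h+K)\log K)$, and the number of new arcs is $O((h+K)\log K)$.*

*Proof* Merge the commodities in pairs, in $\lceil\log K\rceil$ rounds. There are $K-1$ merges, so the number of private arcs never exceeds $h+2K$. Each round thus adds at most $5(h+2K)$ empty footprints and $O(h+K)$ arcs. Each merge adds at least two empty footprints. □

In our first application, each commodity arranges a common set of arcs into layers in its own way. A similar idea underlies the construction of Chuzhoy and Khanna (2009).

**Theorem 3.3** *There are directed networks with arbitrarily large $F$ and $\tau=\Omega(F^{3/2}/\sqrt{\log F})$.*

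*Proof* Let $q$ be a large prime and $c=q\lceil\log q\rceil$. For each point $x\in\mathbb F_q^2$ take an arc $e_x$ of capacity $c$. For each slope $i\in\mathbb F_q$ take a commodity with private arcs $g_{i,0},\dots,g_{i,q}$. All these arcs are node-disjoint. The source of commodity $i$ is the tail of $g_{i,0}$, and its sink is the head of $g_{i,q}$.

Let $L_{i,1},\dots,L_{i,q}$ be the lines of slope $i$. For $x\in L_{i,j}$, add arcs of infinite capacity from the head of $g_{i,j-1}$ to the tail of $e_x$, and from the head of $e_x$ to the tail of $g_{i,j}$. An admissible path of commodity $i$ is then a choice of one point on each line of slope $i$. Setting $y=1/q$ on the arcs $e_x$ shows that the system has $F\le cq$.

Suppose that at most $q^2/4$ points are deleted. Any $q$ lines of distinct slopes cover at least $q+(q-1)+\dots+1>q^2/4$ points; this is the elementary planar Kakeya bound. Hence for some slope no line is deleted completely. At most $q^2/(4(q-1))\le q/2$ lines of this slope keep only one point, so at least $2^{q/2}$ admissible paths survive. For large $q$ it follows that $\tau\ge cq^2/4$.

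Corollary 3.2, with $K=q$ and $h=q(q+1)$, gives a network with $q\le F=O(q^2\log q)$ and $\tau=\Omega(q^3\log q)$. □

The second application uses the grid example of Garg et al. (1997) and needs no private arcs.

**Theorem 3.4** *There are directed networks with arbitrarily large $\nu$ and $\tau\ge F=\Omega(\nu^2/\log\nu)$.*

*Proof* Consider the grid on the integer points $(a,b)$ with $1\le a\le b\le K$. Its arcs have infinite capacity and increase one coordinate by 1. Split every point into an arc of capacity 1. Take $r=K\lceil\log K\rceil$ copies of this grid. For $i=1,\dots,K$, add a source $s_i$ with an arc to $(1,i)$ in every copy, and a sink $t_i$ with an arc from $(i,K)$ in every copy. These arcs also have infinite capacity.

Each admissible path stays in one copy. For $i<j$, the points $(1,i),(1,j),(i,K),(j,K)$ lie on the boundary of the grid in this order. By planarity, any two admissible paths in the same copy share a point. Hence $\nu\le r$.

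On the other hand, route $1/2$ unit of commodity $i$ in every copy along the two straight segments from $(1,i)$ via $(i,i)$ to $(i,K)$. The point $(a,b)$ is used only by commodities $a$ and $b$, so $F\ge rK/2$. Corollary 3.2 gives a network with $K\le\nu=O(K\log K)$ and $F=\Omega(K^2\log K)$. □

These networks have $m=O(K^3\log K)$ and $F/\nu=\Omega(K)$. The bound $F/\nu=O(\log m)$ stated by Martens and Skutella (2009, Sect. 5) therefore does not hold for all digraphs. Their argument projects a path from a two-layer graph back to the network, and in the presence of cycles the projection need not be simple. We make no use of that bound.

We turn to approximability and use two known results.

- Chuzhoy and Khanna (2009) prove that, for every $\epsilon>0$, directed multicut has no polynomial-time $2^{\Omega(\log^{1-\epsilon}n)}$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZPP}$.
- Svensson (2013) considers deleting the fewest nodes from an acyclic digraph so that no path on $k$ nodes remains. Under the Unique Games Conjecture, this is NP-hard to approximate within $k-\epsilon$, for all fixed $k\ge2$ and $\epsilon>0$.

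**Theorem 3.5** *The following statements hold even if $\tau$ is polynomially bounded in $m$.*

(i) *Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, the min-1CP in digraphs has no polynomial-time $2^{\log^{1-\epsilon}m}$-approximation, for any $\epsilon>0$.*

(ii) *Under the Unique Games Conjecture, the min-1CP in acyclic networks is NP-hard to approximate within any constant.*

*Proof* In both reductions we may assume that the optimum $\mathrm{OPT}$ of the given instance is at least 1.

(i) By standard scaling, which loses a constant factor, we may assume that the multicut instance has positive integral costs with polynomially bounded sum $\Gamma$. Let $c=O(K\log K)$ be an integral upper bound on $\Delta$ in Corollary 3.2 for $h=0$. Use $c$ times the costs as capacities. Give each commodity a new source, joined to its old source by $c\Gamma$ parallel arcs of infinite capacity, and apply Corollary 3.2. Then $\tau\le c(\mathrm{OPT}+1)\le2c\,\mathrm{OPT}$.

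A one-cut of cost $\theta$ yields a multicut of cost at most $\theta/c$. Indeed, if some commodity remains connected, then $\theta\ge c\Gamma$ and we may take all arcs.

(ii) Let $G$ be acyclic with $n$ nodes, and put $M=2n^k$ and $c=2(nM)^{k-1}$. Split each node into an arc of capacity $c$; all other arcs get infinite capacity. Replace each arc of $G$ by $M$ parallel arcs. Join $s$ to every split node by $M$ arcs, and every split node to $t$ by one arc.

A path of $G$ on $j$ nodes yields $M^j$ paths from $s$ to $t$. Those with $j<k$ yield at most $c$ paths in total, so $\tau\le2c\,\mathrm{OPT}$. A single surviving path on $k$ nodes costs $M^k=nc$. As in (i), a one-cut of cost $\theta$ therefore gives a solution with at most $\theta/c$ nodes.

Both reductions have polynomial size and lose only a constant factor. □

## 4 Acyclic and undirected networks

**Theorem 4.1** *Every acyclic or undirected network satisfies $\tau=O(F\log2F)$. A randomized algorithm finds a one-cut of expected cost $O(F\log 2F)$ in expected time polynomial in the input size and $F$.*

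The proof has three steps. We first compute arc lengths under which few $s$-$t$-paths are short. We then confine all surviving paths to the union of the very short ones. In this subgraph the number of paths grows slowly enough with their length for independent rounding to succeed.

**Lemma 4.2** *In time polynomial in the input size and $F$, one can find lengths $\ell\ge0$ and an integer $N$ with $2\le N\le4F$ such that $\sum_a u(a)\ell(a)\le52F$ and at most $N$ paths in $\mathcal P$ have length at most $13$.*

*Proof* For $B=1,2,4,\dots$, consider the vectors $y\in[0,1]^A$ that vanish on arcs of infinite capacity and satisfy

$$\sum_a u(a)y_a+\sum_{P\in S}(1-y(P))\le B\qquad\text{for all }S\subseteq\mathcal P\text{ with }|S|\le2B+1.$$

By (1), such a vector exists once $B\ge F$. To separate the constraints, compute the $2B+1$ shortest paths (Lawler 1972) and let $S$ consist of those of length less than 1. The ellipsoid method (Grötschel et al. 1988) thus finds a feasible $y$ for some $B\le2F$.

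This vector has $\sum_a u(a)y_a\le B$, and at most $2B$ paths satisfy $y(P)\le1/2$. Put $\ell=26y$ and $N=2B$. □

The *core* $H$ is the union of all $s$-$t$-paths of length at most 1. It may be empty. In the undirected case of the next lemma we measure pairs of disjoint paths by reduced lengths, following Suurballe and Tarjan (1984).

**Lemma 4.3** *In an acyclic or undirected network, one can sample in polynomial time a set $C_1$ with $\Pr[a\in C_1]\le16\ell(a)$ for all $a$, such that every $s$-$t$-path avoiding $C_1$ lies in $H$.*

*Proof* Choose $\theta$ uniformly from $[0,1/4)$. In both cases, delete all arcs of length greater than $1/4$.

*Acyclic networks.* Delete also each arc $(v,w)$ with

$$\operatorname{dist}(s,v)\le\theta<\operatorname{dist}(s,w)\qquad\text{or}\qquad\operatorname{dist}(w,t)\le\theta<\operatorname{dist}(v,t).$$

Each of the three rules deletes $a$ with probability at most $4\ell(a)$. Every node of a surviving $s$-$t$-path has distance at most $\theta$ from $s$ and to $t$. Each of its arcs thus lies on an $s$-$t$-walk of length at most $3/4$, and this walk is a path by acyclicity.

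*Undirected networks.* We may assume that the graph is connected. Let $d(v)$ be the distance of $v$ from $\{s,t\}$. Fix a shortest path forest with roots $s$ and $t$, and let $T_v$ be its path from a root to $v$.

The *excess* of a path from a root to $v$ is its length minus $d(v)$. A prefix never has larger excess than the whole path. A *linkage* for distinct nodes $v,w$ is a pair of node-disjoint paths $P_v,P_w$ from $\{s,t\}$ to $v$ and $w$. Let $\psi(v,w)$ be the least total excess of a linkage, or $\infty$ if none exists. It can be found by a minimum cost flow computation. We need two properties.

(a) For distinct $v,w,x$ we have $\min\{\psi(x,v),\psi(x,w)\}\le\psi(v,w)$.

(b) If $e=vw$ is an edge and $v\notin T_x$, then $\psi(x,v)\le\psi(v,w)+2\ell(e)$.

To prove them, take an optimal linkage for $v,w$, and let $z$ be the last node of $T_x$ on it. Cut the path containing $z$ at $z$ and continue it along $T_x$. This gives a path to $x$ that is disjoint from the other path, and the excess does not increase. Property (a) follows, and so does (b) when $z\in P_w$.

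If $z\in P_v$ in (b), then $z\ne v$ and the new path to $x$ avoids $v$. Extend $P_w$ by $e$. This adds $\ell(e)+d(w)-d(v)\le2\ell(e)$ to the excess and proves (b).

Now delete each edge $e=vw$, with $d(v)\le d(w)$, for which

$$d(v)\le\theta<d(w)\qquad\text{or}\qquad\psi(v,w)\le\theta<\psi(v,w)+2\ell(e).$$

The total probability of deleting $e$ is at most $(4+4+8)\ell(e)$.

Write $v\sim w$ if $v=w$ or $\psi(v,w)>\theta$. By (a), this is an equivalence relation. Call $v$ a *gate* if $v\in T_x$ for all $x\sim v$. Each class has at most one gate, since two nodes cannot be ancestors of each other. The node $s$ is a gate, because $s\notin T_x$ implies $\psi(s,x)=0$. The same holds for $t$. If a surviving edge $e=vw$ joins different classes, then $\psi(v,w)+2\ell(e)\le\theta$, and (b) shows that both its ends are gates.

Let $P$ be a surviving $s$-$t$-path. Both ends of a maximal subpath within one class are gates, so they coincide. Thus every edge $e=vw$ of $P$ satisfies $\psi(v,w)\le\theta$. Moreover, $d(v),d(w)\le\theta$. An optimal linkage for $v,w$ together with $e$ is then an $s$-$t$-path of length at most $3\theta+1/4\le1$. Hence $e\in H$. □

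Next we count the paths in the core. In an undirected graph, a short subpath of an $s$-$t$-path need not extend to a short simple $s$-$t$-path. We get around this by working in the cycle space.

**Lemma 4.4** *Let the network be acyclic or undirected, and put $M=2N^6$. For every integer $j\ge13$, the core contains at most $M^j$ paths from $s$ to $t$ with length in $[j,j+1)$.*

*Proof* Assume that $H$ is nonempty. All its arcs have length at most 1. To split a path or cycle *greedily* means to end each piece as soon as its length reaches 2 or no arcs remain. For total length $r$, this gives at most $r/2+1$ pieces, each of length less than 3.

*Acyclic networks.* Split the path greedily into at most $j$ pieces. Each node of $H$ has distance at most 1 from $s$ and to $t$. So each piece extends to an $s$-$t$-path of length less than 5. A piece is determined by this extension and by its first node, which is $s$ or the last node of the previous piece. Hence there are at most $N^j$ paths.

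*Undirected networks.* Add an edge $e_0=st$ of length 0 to $H$, and call the result $H^+$. Any two nodes of $H^+$ have distance at most 1. Call a cycle of $H^+$ *short* if its length is at most 12.

At most $N$ short cycles contain $e_0$. For any other short cycle $Z$, take an $s$-$t$-path of length at most 1 through an edge of $Z$. Its first and last nodes on $Z$ are distinct. Joining them along either side of $Z$ gives two $s$-$t$-paths of length at most 13 with symmetric difference $Z$. So there are at most $N+\binom N2\le N^2$ short cycles.

Fix a shortest path tree of $H^+$, and let $E'$ be the set of non-tree edges. All fundamental cycles are short, so $|E'|\le N^2$. A *fragment* is the edge set of a short cycle or of a subpath of one. Its intersection with $E'$ is empty or a cyclic interval of the $E'$-edges on that cycle. Hence at most $N^6+1\le M$ sets, including the empty set, arise as such intersections.

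**Claim** Every cycle $Z$ of $H^+$ of length $r\ge3$ is a sum modulo 2 of at most $r-2$ fragments.

We use induction on $\lfloor r\rfloor$. If $r\le12$, then $Z$ is itself a fragment, so let $r>12$. A *chord* is a path of length at most 1 that has distinct ends on $Z$ and no interior node on $Z$.

Suppose first that the ends of some chord divide $Z$ into two parts of length at least 3. This chord is not an edge of $Z$. Hence $Z$ is the sum of two cycles whose lengths satisfy $3\le r_1,r_2\le r-2$ and $r_1+r_2\le r+2$. By induction, $(r_1-2)+(r_2-2)\le r-2$ fragments suffice.

Otherwise, the ends of every chord are joined by a subpath of $Z$ of length less than 3. Split $Z$ greedily into at most $r/2+1\le r-2$ pieces. We show that each piece $W$ is a fragment. Let $v,w$ be its ends, and let $H'$ arise from $H^+$ by removing the edges and interior nodes of $W$.

Consider a node $z$ of $Z$ outside $W$. Follow a path of length at most 1 from $z$ to $v$ until it first meets $W$, say in $x$. Let $z'$ be its last node on $Z$ before $x$. The part from $z$ to $z'$ lies in $H'$, and the part from $z'$ to $x$ is a chord. So some subpath of $Z$ of length less than 3 leads from $z'$ to $x$. It first meets $W$ in $v$ or $w$. Thus $z$ has distance less than 4 from $\{v,w\}$ in $H'$.

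Going from $v$ to $w$ along the rest of $Z$, we therefore find an edge with one end at $H'$-distance less than 4 from $v$ and the other at $H'$-distance less than 4 from $w$. Hence $H'$ contains a $v$-$w$-path of length less than 9. Together with $W$ it forms a short cycle. This proves the claim.

If $P$ has length in $[j,j+1)$, then the cycle $P+e_0$ is a sum of at most $j$ fragments. A cycle is determined by its intersection with $E'$. So there are at most $M^j$ such paths. □

*Proof of Theorem 4.1* Sample $C_1$ as in Lemma 4.3, and let $\lambda=\lceil\ln2M\rceil$. Put each arc $a$ into $C_2$ independently with probability $\min\{1,\lambda\ell(a)\}$. The expected capacity of $C=C_1\cup C_2$ is at most $52(16+\lambda)F=O(F\log2F)$.

A path of length at least $j$ avoids $C_2$ with probability at most $(2M)^{-j}$. By Lemmas 4.2–4.4, the expected number of paths avoiding $C$ is at most

$$N+\sum_{j\ge13}M^j(2M)^{-j}\le4F+1.$$

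The surviving paths can be listed in polynomial time per path (Lawler 1972). □

Since $F\le\tau$, this is an $O(\log2\tau)$-approximation. When $\tau$ is polynomially bounded, it runs in expected polynomial time and has ratio $O(\log m)$. Theorem 3.5(i) indicates that no such algorithm exists for arbitrary digraphs.

## 5 A Menger-type theorem for arbitrary digraphs

We now show that the exponent in Theorem 3.4 is the right one.

**Theorem 5.1** *Every directed network satisfies $\tau=O(\nu^2\log^22\nu)$.*

We need a packing and covering result for linearly ordered terminals. Erbacher et al. (2014) approximate the corresponding cut problem by halving the number of terminals. We halve the packing number instead.

Consider a digraph with capacities $b:A\to\{1,2,\dots\}\cup\{\infty\}$ and distinct nodes $s_0,\dots,s_p,t_0,\dots,t_p$. A path from $s_i$ to $t_j$ is *forward* if $i<j$. Let $\mu$ be the largest size of a multiset of forward paths that obeys $b$.

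**Lemma 5.2** *If $\mu<2^q$ for an integer $q\ge0$, then some arc set of capacity at most $2q\mu$ meets all forward paths.*

*Proof* We use induction on $q$. If $\mu=0$, there is no forward path, so let $\mu\ge1$.

For $h=1,\dots,p$, the max-flow min-cut theorem gives a node set $U_h$ that contains all $s_i$ with $i<h$ and no $t_j$ with $j\ge h$, such that the arcs leaving $U_h$ have capacity at most $\mu$. Let $D_h$ be the digraph without these arcs.

A forward path in $D_h$ from $s_i$ to $t_j$ is either *left*, meaning $j<h$, or *right*, meaning $i\ge h$. A left path starts in $U_h$ and stays there. A right path ends outside $U_h$ and so never visits it. Hence the packing numbers $L_h$ and $R_h$ of left and right paths in $D_h$ satisfy $L_h+R_h\le\mu$.

Since $L_1=0$, there is a largest $h$ with $L_h\le\mu/2$. If $h=p$, delete the arcs leaving $U_p$; only left paths of $D_p$ remain. Otherwise $R_{h+1}<\mu/2$, and we delete the arcs leaving $U_h$ and those leaving $U_{h+1}$. Every remaining forward path is then left in $D_h$ or right in $D_{h+1}$.

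We are left with at most two instances, each with packing number at most $\mu/2<2^{q-1}$. By induction, the total capacity is at most $2\mu+2\cdot2(q-1)\mu/2=2q\mu$. □

*Proof of Theorem 5.1* Add an arc $(s,t)$ of infinite capacity. This increases both $\nu$ and $\tau$ by 1, so it suffices to treat the new network. Let $k=2^q$ be the smallest power of two greater than $\nu$.

Call an arc *thick* if its capacity is at least $k$, and *thin* otherwise. An $s$-$t$-path is *thick* if all its arcs are. Any $k$ distinct thick paths would form a one-flow. Hence the thick paths are $Q_1,\dots,Q_N$ with $1\le N<k$. We will destroy all other paths, which we classify by their point of deviation, as in Lawler (1972).

An arc $a$ leaving a node $v\ne t$ of $Q_i$ is an *exit* of $Q_i$ if two conditions hold:

- $Q_i$ is the first thick path in the list that has the prefix $Q_i[s,v]$;
- $Q_i[s,v]$ followed by $a$ is not a prefix of any thick path.

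A *jump* of $Q_i$ is a path that starts with an exit of $Q_i$, ends at a later node of $Q_i$, and has no interior node on $Q_i$. Its *completion* is the $s$-$t$-path obtained by substituting it for the corresponding segment of $Q_i$. We record two facts.

(a) *Every $s$-$t$-path $P$ that is not thick contains a jump.* Take the longest prefix that $P$ shares with a thick path, and let $Q_i$ be the first thick path with this prefix. The next arc of $P$ is an exit of $Q_i$. Afterwards $P$ returns to $Q_i$, at the latest in $t$. It returns at a later node, because it has already visited all earlier ones.

(b) *No completion is thick, and distinct pairs of an index $i$ and a jump of $Q_i$ have distinct completions.* Indeed, the longest prefix that the completion shares with a thick path ends just before the exit. This prefix determines $i$, and hence the jump. In particular, every jump contains a thin arc.

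The jumps of $Q_i=v_0v_1\dots v_p$ are the forward paths of an auxiliary digraph. To obtain it, replace each $v_h$ by a node $s_h$ that keeps the exits at $v_h$ and a node $t_h$ that keeps the arcs entering $v_h$. Discard the other arcs leaving $v_h$.

Starting with $C=\emptyset$, we perform $q$ rounds, for $c=k/2,k/4,\dots,1$. We maintain the following invariant: before round $c$, every jump that avoids $C$ contains an arc of capacity less than $2c$. Initially this holds by (b).

In round $c$, restrict each auxiliary digraph to the arcs outside $C$ with $u(a)\ge c$, and put $b(a)=\lfloor u(a)/c\rfloor$. For each $i$, take a maximum multiset of jumps of $Q_i$ in this digraph that obeys $b$, and let $\mu_i$ be its size. By the invariant, each of these jumps contains an arc with $b(a)=1$. So no jump is repeated.

Now combine the multisets of any $c$ or fewer indices. By (b), their completions are pairwise distinct. A thin arc $a$ occurs in a completion only within the jump, so it is used at most $c\lfloor u(a)/c\rfloor\le u(a)$ times. If there were at least $k$ completions, any $k$ of them would also obey the thick arcs, contradicting $\nu<k$.

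Hence any $c$ or fewer of the numbers $\mu_i$ sum to less than $k$. In particular, each $\mu_i$ is less than $2^q$. Since $N<k$, we also get $\sum_i\mu_i\le k^2/c$.

Apply Lemma 5.2 for every $i$ and add the resulting arcs to $C$. As $u(a)\le2c\,b(a)$, their total capacity is at most

$$2c\sum_i2q\mu_i\le4qk^2.$$

Every jump that still avoids $C$ contains an arc of capacity less than $c$, which restores the invariant.

After the round with $c=1$ no jump survives, since all capacities are at least 1. By (a), only thick paths avoid $C$. Therefore $\tau\le4q^2k^2+k$, where $k\le2\nu$. □

Because $\nu\le F$, Theorem 5.1 also bounds the integrality gap of the dual LP.

**Corollary 5.3** *Every directed network satisfies $\tau=O(F^2\log^22F)$.*

We close with an open problem. By Theorem 3.3 and Corollary 5.3, the infimum of the exponents $\kappa$ for which $\tau=O(F^\kappa)$ holds in all digraphs lies between $3/2$ and $2$. What is its value?
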